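# Source location, vertex covers and spin glasses on random regular networks: droplets, ground state entropy and commensurate points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source location problem is studied on random $C$-regular networks, including networks without surplus nodes, where almost all nodes have identical neighborhoods. We treat the singlet and doublet regimes for every $C\ge3$ and, for large $C$, all installation parameters $1/\sqrt C<u\le\sqrt C/(4\ln C)$. In these ranges we prove that, with high probability, the number of exact ground states is exponential in the network size. In the part of these ranges beyond the singlet regime, the fraction of sources jumps at every rational value of $u^2$, and the entropy has an extensive spike there. These results follow from a structure theorem: every nearly optimal assignment contains linearly many copies of any given finite tree of degree at most $C$, each enclosed by sources. No assumption on replica symmetry breaking is made. The method also shows that random regular graphs of every degree $C\ge3$ have exponentially many maximum independent sets and maximum cuts, and that the $\pm J$ spin glass on them has extensive ground state entropy. This settles a question of Boettcher about odd degrees.

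## I. Introduction

The cavity method gives detailed predictions for optimization problems on sparse random networks [1]. One such problem is the source location problem, in which the cost of installing sources is balanced against the cost of transporting resources to the remaining nodes. Yeung and Wong [2,3] observed that, as the installation cost grows, the optimal fraction of sources falls through a cascade of jumps resembling a devil's staircase. In the first regime the consumers are isolated (singlets), and in the second they may also be paired (doublets).

Huang, Raymond and Wong [4] computed the ground state entropy of the singlet regime by the cavity method. Their calculations and simulations indicate that it remains extensive throughout the glassy phase, down to networks with no surplus nodes. They also anticipated strong entropic effects at the commensurate points of the doublet regime.

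Statements of this kind are usually proved by finding rare regions of the disorder. For example, a small tree enclosed by surplus nodes is optimized independently of the rest of the network, and contributes its own degeneracy and its own transitions. This argument gives nothing as the surplus nodes disappear. A random regular network has no local disorder, so a degenerate region has to be created by the optimal assignment itself. At low degree, even the energy of that assignment has no known closed formula.

In this work we show that, in the ranges stated in the abstract, optimal assignments always create such regions, in every possible shape. Frustration forces some sources to be adjacent, and a surgery on the network shows that this single pattern forces every finite tree to appear in its own ground state. The entropy and the transitions are then obtained from explicit trees.

The model, earlier results and our theorems are presented in Sec. II. Section III develops the insertion method and proves the structure theorem. Section IV derives the entropy and the transitions, and Sec. V treats spin glasses and maximum cuts. Open questions are collected in Sec. VI, and two technical estimates are left to the Appendices.

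## II. The source location problem

Fix $C\ge3$. The network has $N$ nodes, with $CN$ even. Each node has $C$ half-links, and these are joined by a uniformly random perfect matching. The network is simple with probability bounded away from zero [5], so our theorems also hold for uniformly random simple regular graphs.

Each node is independently a surplus node with probability $\phi_s$. The other nodes form the set $\mathcal D$ of deficient nodes. An *assignment* is a set $U\subseteq\mathcal D$ of consumers, each requiring one unit of resource. All other nodes are sources of unlimited capacity. Making a deficient node a source costs $\theta=u^2/2$, and a flow $x$ on a link costs $x^2/2$.

Let $A_U$ be the adjacency matrix of the graph induced by $U$. Put $\Gamma=(C-A_U)^{-1}$, and define the potential by $\mu=\Gamma\mathbf 1$ on $U$ and $\mu=0$ elsewhere. The flow $\mu_i-\mu_j$ from $j$ to $i$ delivers one unit to each consumer. It is optimal because the $\mu_i\ge0$ are its Kuhn–Tucker multipliers. Hence the energy is
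$$E(U)=\theta|\mathcal D\setminus U|+\tau(U),\qquad \tau(U)=\tfrac12\mathbf 1^{\mathsf T}\Gamma\mathbf 1=\tfrac12\sum_{k\ge0}\frac{W_k(U)}{C^{k+1}},\tag{1}$$
where $W_k(U)$ counts walks of length $k$ inside $U$. The energy is infinite if some component of the network has no source. We write $E^*$ for its minimum and $\Omega(u)$ for the number of ground states.

A *tree* will always be finite, with degrees at most $C$ and all nodes deficient. A node of degree $d$ has $C-d$ *open ends*. Equation (1) defines the energy of a tree as well, and corresponds to attaching the open ends to external sources.

The *marginal cost* of a consumer $x$ is
$$\kappa_U(x)=\tau(U)-\tau(U\setminus x)=\frac{\mu_x^2}{2\Gamma_{xx}},\tag{2}$$
by the Schur complement formula. It is the contribution of the walks that visit $x$, so it can only increase when consumers or links are added. In a ground state every consumer has $\kappa_U(x)\le\theta$.

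The center of an isolated star of consumers with $j$ leaves has marginal cost $u_j^2/2$, where
$$u_j^2=\frac{(C+j)^2}{C(C^2-j)}.$$
The singlet regime is $u_0<u<u_1$. Its ground states are the maximum independent sets of $\mathcal D$. The doublet regime is $u_1<u<u_2$. We call $(C,u)$ *admissible* in either of the following cases:

- **(I)** $C\ge3$ and $u_0<u<u_2$;
- **(II)** $C\ge C_0$ and $u_0<u\le\sqrt C/(4\ln C)$, where $C_0$ is a sufficiently large absolute constant.

### A. Known results and related models

For $\phi_s=0$ the singlet regime is the maximum independent set problem, or equivalently the minimum vertex cover problem, on a random regular graph. The limiting density exists [6]. Ding, Sly and Sun [7] proved the one-step replica symmetry breaking formula for large degree, and a recent preprint [8] extends the formula to all $C\ge20$. Exponential degeneracy at large degree is implicit in the description of clusters by free pairs in Ref. [7], which is the closest rigorous predecessor of our entropy result. For $3\le C\le19$ the one-step solution is unstable [9], and these methods do not apply.

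The Mézard–Parisi formula has recently been proved for several diluted spin glasses [10,11]. Such a formula determines the free energy at positive temperature. The zero temperature limit of the resulting entropy is in general only an upper bound on the entropy of exact ground states [12].

For the $\pm J$ spin glass on random regular graphs, Boettcher [13] measured a positive ground state entropy at even degrees and at small odd degrees. At odd $C\ge9$ it was indistinguishable from zero, and the density of freely flipping pairs of spins appeared to vanish even for $C=3$. He left open whether the entropy is exactly zero beyond some odd degree. On planar lattices exponential degeneracy can be derived from short frustrated cycles [14], but random regular graphs have too few short cycles for this. Cascades of transitions are familiar from random field models [15], where they also come from local disorder.

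### B. Main results

A *droplet of shape $T$* of an assignment is a set of deficient nodes that induces the tree $T$ and whose outside neighbors are all sources. The nodes inside a droplet may be sources or consumers.

**Theorem 1.** *Let $(C,u)$ be admissible, let $\phi_1<1$, and let $T$ be a tree. There is $c>0$ such that the following holds for all $\phi_s\in[0,\phi_1]$ and all large $N$, with probability at least $1-e^{-cN}$. Every assignment with $E(U)\le E^*+cN$ has at least $cN$ droplets of shape $T$.*

On a given network, the fraction $f_s$ of sources in a ground state is a step function of $u$. We denote one-sided limits at fixed $N$ by $u\pm0$.

**Theorem 2.** *Let $(C,u)$ be admissible and let $\phi_1<1$. There is $c>0$ such that the following hold for all $\phi_s\in[0,\phi_1]$ and all large $N$, with probability at least $1-e^{-cN}$.*

*(a) $\Omega(u)\ge e^{cN}$.*

*(b) If $u\ge u_1$ and $u^2$ is rational, then*
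$$f_s(u-0)-f_s(u+0)\ge c,\qquad \Omega(u)\ge e^{cN}\,\Omega(u\pm0).$$

In the doublet regime, rational values of $u^2$ are exactly the points where the energies saved by a singlet and by a doublet are commensurate. The jumps survive the thermodynamic limit. Indeed, (b) gives
$$E^*(\theta+\eta)+E^*(\theta-\eta)-2E^*(\theta)\le-c\eta N\qquad(0<\eta<\theta),$$
so every subsequential limit of the mean energy density has a corner at each of these points. In particular the doublet regime contains no plateau of $f_s$.

For large $C$ and $\phi_s=0$, range (II) covers almost the whole height of the staircase. In the singlet regime $f_s\ge1-2\ln C/C$ with high probability (Appendix A). On the other hand, a dominating set of density $O(\ln C/C)$ [16], used as the set of sources, gives $\mu\le1$ and $\tau\le N/2$. Hence $f_s=O(\ln^2C/C)$ at the upper end of the range.

For the spin glass, give each link an independent sign $J_{ij}$, equal to $-1$ with probability $p$ and $+1$ otherwise. For $\sigma\in\{\pm1\}^N$, let $H(\sigma)$ be the number of *violated* links, those with $J_{ij}\sigma_i\sigma_j=-1$. A *free spin* can be flipped without changing $H$. A *free pair* consists of the two ends of a satisfied link, which can be flipped together without changing $H$.

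**Theorem 3.** *Let $C\ge3$ and $0<p\le1$. There is $c>0$ such that the following holds for all large $N$, with probability at least $1-e^{-cN}$. Every $\sigma$ with $H(\sigma)\le\min H+cN$ has at least $cN$ free spins if $C$ is even, and at least $cN$ free pairs if $C$ is odd. There are at least $e^{cN}$ ground states.*

The case $p=1/2$ answers Boettcher's question. The case $p=1$, together with the singlet case of Theorem 2(a), gives the following.

**Corollary.** *For every $C\ge3$, with high probability a random $C$-regular graph has exponentially many maximum independent sets and exponentially many maximum cuts.*

## III. The insertion method

We compare networks that differ by a bounded number of nodes, as in the cavity method and its rigorous form due to Aizenman, Sims and Starr [17]. The conclusion is in the spirit of Kesten's pattern theorem [18]. The difficulty here is that a local modification can move the ground state to a distant configuration. We choose the modification so that no distant configuration can gain from it.

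We use one standard concentration inequality [5, Theorem 2.19]. A *switching* replaces two links by another pairing of their four half-links. If a function $Y$ of the network changes by at most $D$ under every switching, then
$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\!\big(-t^2/(CND^2)\big).\tag{3}$$

### A. Adjacent sources force every tree

Let $Q$ be a tree with $q$ nodes, and number its $b=(C-2)q+2$ open ends. A *copy* of $Q$ is an injection of its nodes into the network, together with a bijection of the $C$ half-links at each node, that sends links to links. A network has at most $KN$ copies, where $K=C!\,((C-1)!)^{q-1}$. A copy is *good* for $U$ if the restriction of $U$ to it is a ground state of $Q$.

**Proposition 4.** *Let $\phi_s=0$ and $u>0$. Assume the following.*

**(H)** *There are $\rho,\varepsilon>0$ such that, with probability tending to one, every assignment with $E(U)\le E^*+\varepsilon N$ has at least a fraction $\rho$ of the links joining two sources.*

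*Then for every tree $Q$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every assignment with $E(U)\le E^*+cN$ has at least $cN$ good copies of $Q$.*

*Proof.* **Step 1: a penalty.** Let $X(U)$ be the number of good copies. Put
$$\tilde E(U)=E(U)+\lambda X(U),\qquad \tilde E^*=\min_U\tilde E(U),\qquad Y=\tilde E^*-E^*.$$
Every assignment of finite energy satisfies
$$\lambda X(U)\ge Y-\big(E(U)-E^*\big).\tag{4}$$
It therefore suffices to show that $Y$ is of order $N$.

Let $\Delta$ be the smallest positive excitation energy of $Q$, or $1$ if there is none. Let $L=L(Q,C)$ bound the number of copies meeting any given set of $2q+2b$ nodes. Fix $\lambda>0$ such that
$$\lambda K\le\varepsilon,\qquad 2\lambda L<\Delta.$$

**Step 2: the surgery.** Let $G'$ be a random network on $N$ nodes, conditioned to contain two prescribed disjoint copies $Q_1,Q_2$. The remaining half-links are matched uniformly. With probability $1-O(1/N)$ no two of the $2b$ open ends are matched to each other, and we condition on this as well.

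Let the $i$th open end of $Q_1$ be matched to a half-link of the node $y_i$, and that of $Q_2$ to a half-link of the node $v_i$. Delete both copies, and join these two half-links to form an oriented link $e_i=(y_i,v_i)$. This gives a network $G$ on $N-2q$ nodes with $b$ distinct oriented links. The operation is a bijection. Hence $G$ is uniformly random, and given $G$ the $e_i$ are uniformly random distinct oriented links.

Let $U^*$ minimize $\tilde E$ on $G$, chosen as a function of $G$ alone. Since $\lambda K\le\varepsilon$, hypothesis (H) applies to $U^*$. Thus the event
$$\mathcal S=\{\text{all }y_i\text{ and all }v_i\text{ are sources of }U^*\}$$
has probability at least $\rho^b-o(1)$.

**Step 3: comparison of energies.** Let $P$ consist of the nodes of $Q_2$ and their neighbors in $G'$. Call an assignment on $G'$ *pinned* if it has no consumer in $P$. Write such an assignment as $U=U_0\cup U_1$, with $U_0$ in $G$ and $U_1$ in $Q_1$.

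Every $v_i$ is a source, so no link $e_i$ lies inside $U_0$. The graph induced by $U$ in $G'$ therefore contains the disjoint union of the graphs induced by $U_0$ in $G$ and by $U_1$ in $Q$. By Eq. (1),
$$E_{G'}(U)\ge E_G(U_0)+E_Q(U_1)+\theta q,\tag{5}$$
with equality if every $y_i$ is a source. Also $|X_{G'}(U)-X_G(U_0)|\le L$. Every pinned assignment thus has
$$\tilde E_{G'}(U)\ge\tilde E_G^*+E_Q(U_1)+\theta q-\lambda L.$$
On $\mathcal S$, the union of $U^*$ with a ground state of $Q_1$ is pinned and attains equality in (5). Its penalized energy is at most
$$\tilde E_G^*+E_Q^*+\theta q+\lambda L.$$
Since $2\lambda L<\Delta$, on $\mathcal S$ the copy $Q_1$ is good for every minimizer of $\tilde E_{G'}$ among pinned assignments.

**Step 4: averaging.** Now let $G'$ be an unconditioned random network on $N$ nodes. Let $Z$ count the ordered pairs of disjoint copies $(Q_1,Q_2)$ with the property just obtained. The expected number of all ordered pairs of disjoint copies is $(1+o(1))K^2N^2$. By relabeling symmetry and Steps 2 and 3,
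$$\mathbb EZ\ge(\rho^b-o(1))K^2N^2.$$

The pinned set depends only on $Q_2$. For a fixed $Q_2$, choose one pinned minimizer $U'$. At most $X(U')$ copies $Q_1$ then contribute to $Z$. Removing $P$ from an unpinned minimizer raises $\tilde E$ by at most $L'=(q+b)\theta+\lambda L$, so
$$\lambda X(U')\le\tilde E(U')-E^*\le Y+L'.$$
Hence $Z\le KN(Y+L')/\lambda$, and
$$\mathbb EY\ge(\rho^b-o(1))\lambda KN.$$

Both $E^*$ and $\tilde E^*$ change by a bounded amount under a switching, as one sees by first making the four endpoints sources. By (3), $Y\ge\frac12\rho^b\lambda KN$ except with exponentially small probability. Equation (4) completes the proof. ∎

The hypothesis is verified in Appendix A.

**Lemma 5.** *Hypothesis (H) holds for every admissible $(C,u)$.*

### B. Loaded nodes

To turn good copies into droplets, we need trees that force a given node to be a source. A *load* is a rooted tree in which every node has at most $C-1$ children. We *hang* it on a node by joining its root to that node. A *loaded tree* is obtained by hanging copies of one fixed load on the nodes of a tree called the *core*.

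For a fixed load, let $\kappa_i$ be the marginal cost of a consumer whose cluster consists of itself and $i$ full loads. These numbers are rational and strictly increasing in $i$.

**Lemma 6.** *Let $(C,u)$ be admissible. There are a load and an integer $0\le j\le C-2$ with $\kappa_j<\theta\le\kappa_{j+1}$, and with $j\ge1$ if $u>u_1$, such that every loaded tree has the following properties.*

*(i) A core node carrying $C-1$ loads is a source in every ground state.*

*(ii) In some ground state all nodes of all loads are consumers.*

*(iii) Suppose all nodes of all loads are consumers. If a core consumer carrying $i\le j$ loads is adjacent to a core consumer carrying at least $j-1$ loads, its marginal cost is at least $\kappa_{i+1}$.*

*Proof.* Suppose $u<u_{C-1}$, which includes range (I). The remaining part of range (II) is treated in Appendix B. Take the load to be a single node. Then $\kappa_i=u_i^2/2$ and $\kappa_0<\theta<\kappa_{C-1}$, which determines $j$. Property (iii) follows from the monotonicity of marginal costs.

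For (ii), suppose a load is a source in a ground state. Its core neighbor must be a consumer, since $\theta>\kappa_0$. Exchanging their states does not raise the energy, because every marginal cost is at least $\kappa_0$. The exchange increases the number of consuming loads, so repeating it proves (ii).

For (i), suppose the node is a consumer and exactly $i$ of its loads are consumers. Make it a source and make all its loads consumers. The energy changes by at most
$$(\theta-\kappa_i)-(C-1-i)(\theta-\kappa_0).$$
This is negative for $i=C-1$ because $\theta<\kappa_{C-1}$, for $1\le i\le C-2$ because $\kappa_i>\kappa_0$, and for $i=0$ because $C\ge3$. ∎

### C. Proof of Theorem 1

First let $\phi_s=0$. Attach a new node carrying $C-1$ loads to each open end of $T$, and call the resulting tree $Q$. By Lemma 6(i), these new nodes are sources in every good copy of $Q$, so they enclose a droplet of shape $T$. Each droplet arises from boundedly many copies. Proposition 4 and Lemma 5 give the claim.

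Next suppose there are $n$ surplus nodes. Requiring them to be sources raises the minimum of the problem without surplus nodes by at most $\theta n$. Each of them also lies in boundedly many copies of $T$. The claim therefore persists, with a smaller constant, for all $\phi_s\le\phi_0$ when $\phi_0>0$ is small enough.

For $\phi_0\le\phi_s\le\phi_1$, count the induced copies of $T$ whose nodes are deficient and whose outside neighbors are all surplus nodes. Their mean number is at least a constant times $N$. They are concentrated by (3) and the bounded differences inequality, and they are droplets of every assignment. ∎

## IV. Entropy and commensurate points

### A. Degenerate trees

**Lemma 7.** *Let $(C,u)$ be admissible. Some tree has at least two ground states. If $u\ge u_1$ and $u^2$ is rational, some tree has two ground states with different numbers of sources.*

*Proof.* Use the load and the integer $j$ of Lemma 6. By (ii), an assignment that is optimal among those with all load nodes consuming is a ground state. We consider only such assignments.

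If $\theta=\kappa_{j+1}$, a single core node carrying $j+1$ loads proves both claims. This includes $u=u_1$. Assume from now on that $\theta<\kappa_{j+1}$.

For the first claim, take two adjacent core nodes with $j$ loads each. Making one of them a consumer saves $\theta-\kappa_j>0$. By (iii), making the second a consumer as well raises the energy. There are thus two ground states.

For the second claim we have $j\ge1$. Define the positive rationals
$$\alpha=\theta-\kappa_j,\qquad\delta=\kappa_j-\kappa_{j-1}.$$
A core node is *heavy* if it carries $j$ loads, and we give it weight $\alpha$. It is *light* if it carries $j-1$ loads, and we give it weight $\alpha+\delta$. Since $j\le C-2$, a heavy node may have two core neighbors and a light node three.

Suppose the core consists of such nodes, and its links carry numbers $h_e\ge0$ with two properties:

- the numbers at each node sum to its weight;
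- $h_e\le\delta$ whenever both ends of $e$ are light.

We claim that both classes of the bipartition of the core give ground states. Let $w(I)$ be the energy saved by making a set $I$ of core nodes consumers. If $I$ is independent, $w(I)$ is its total weight. Each class therefore saves $\sum_eh_e$, and it suffices to prove that
$$w(I)\le\sum_{e\text{ meeting }I}h_e\tag{6}$$
for every $I$.

We argue by induction on $|I|$. If a heavy node of $I$ has a neighbor in $I$, remove it. By (iii) this increases the left side, and it does not increase the right side. Otherwise choose a node of $I$ with at most one neighbor in $I$. If it has none, its removal lowers both sides by its weight. If it has one, the link $e$ between them has two light ends. By (iii) the removal lowers the left side by at most $\alpha$, while the right side drops by $\alpha+\delta-h_e\ge\alpha$. This proves (6).

It remains to build such a core with classes of unequal size. We grow a path $x_1,y_1,x_2,y_2,\dots$ in which every $x_i$ is light. Some $x_i$ also receive a heavy pendant node, joined by a link with number $\alpha$. Let $h$ be the number on the link entering $x_i$, starting with $h=0$ and no link. Continue according to the table.

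| Condition | Pendant at $x_i$ | Number on $x_iy_i$ | Type of $y_i$ | Next value of $h$ |
|---|---|---|---|---|
| $h+\alpha<\delta$ | yes | $\delta-h$ | light | $h+\alpha$ |
| $h<\delta\le h+\alpha$ | yes | $\delta-h$ | heavy | $h+\alpha-\delta$ |
| $h\ge\delta$ | no | $\alpha+\delta-h$ | heavy | $h-\delta$ |

The value of $h$ stays in $[0,\max(\alpha,\delta)]$, so all numbers are nonnegative. They sum to the correct weight at each node. Links between two light nodes are created only by the first row, and their numbers are at most $\delta$.

The first two rows add $\alpha$ to $h$ modulo $\delta$. The third subtracts $\delta$, and can be used only finitely many times in succession. Since $\alpha/\delta$ is rational, $h$ eventually becomes a multiple of $\delta$ again, and then reaches zero. We end the path at the first $y_r$ after which $h=0$.

One class is $\{x_1,\dots,x_r\}$. The other consists of $y_1,\dots,y_r$ and the pendant nodes. It is strictly larger, since $x_1$ has a pendant. ∎

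### B. Proof of Theorem 2

Let $T$ be the tree of Lemma 7 appropriate to the claim, and let it have $n_T\ge2$ ground states. By Eq. (1), the energy of a droplet separates from that of the rest of the network. A ground state of the network therefore restricts to a ground state of $T$ on each droplet, and this restriction can be replaced by any other ground state of $T$.

Color the node sets inducing $T$ with $\chi=\chi(T,C)$ colors, so that sets of the same color are disjoint and nonadjacent. Replacements in droplets of one color can be made independently. They do not change which sets of that color are droplets. By Theorem 1, every ground state has at least $k=cN/\chi$ droplets of some color. Hence $\Omega(u)\ge2^k$, which proves (a).

In case (b), these replacements produce two ground states whose numbers of sources differ by at least $k$. The ground states at $u-0$ are those at $u$ with the most sources, and the ground states at $u+0$ are those with the fewest. This proves the jump.

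Finally fix a color, and consider the ground states with at least $k$ droplets of that color. Replacements partition them into classes. In a ground state with the most sources, every droplet must have as many sources as a ground state of $T$ allows. Such states form at most a fraction $(1-1/n_T)^k$ of each class. The same holds for the fewest sources. Summing over colors gives
$$\Omega(u\pm0)\le\chi\,(1-1/n_T)^k\,\Omega(u),$$
which completes the proof. ∎

## V. Spin glasses and maximum cuts

We prove Theorem 3 by the same surgery, with violated links in place of links between sources.

**Frustration.** There is $\rho>0$ such that, with high probability, every $\sigma$ violates at least a fraction $\rho$ of the links. For $p=1$, one spin value occupies at least half of the nodes. The claim then follows from the estimate (A1) of Appendix A, since $\Sigma_C(f)<0$ for $f$ near $1/2$.

For $p<1$ put $\bar p=\max(p,1-p)$. Condition on the network and on the signs of a spanning forest. If all links can be satisfied, the remaining signs, at least $N/2$ in number, are determined. This has probability at most $\bar p^{N/2}$. Changing one sign changes the probability of a sign configuration by a factor of at most $\bar p/(1-\bar p)$. The probability that $\min H\le\rho CN/2$ is therefore at most
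$$\bar p^{N/2}\sum_{k\le\rho CN/2}\binom{CN/2}{k}\Big(\frac{\bar p}{1-\bar p}\Big)^k,$$
which tends to zero for small $\rho$.

**The tree.** Give all links of a tree $Q$ the sign $-1$. Let $H_Q$ be the number of violated links plus the number of open ends at nodes with spin $+1$. Since $C-1>1$, a leaf has spin $-1$ in every ground state of $H_Q$. A node adjacent to $C-1$ leaves then has spin $+1$. Call these two kinds of branch negative and positive.

For even $C$, let $Q$ consist of a central node with $C/2$ branches of each kind. For odd $C$, take two adjacent central nodes, each with $(C-1)/2$ branches of each kind. In every ground state of $H_Q$, the center is a free spin or a free pair, respectively.

**The surgery.** Let $X(\sigma)$ count the copies of $Q$, with arbitrary signs, whose center is free. This property depends only on the spins and signs within the copy, and $X(\sigma)=X(-\sigma)$. Follow the proof of Proposition 4 with $H+\lambda X$ in place of $\tilde E$, and with $2\lambda L<1$. A configuration is now *pinned* if $\sigma=+1$ on $P$.

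Let $z_i$ be the node of $Q_1$ carrying the $i$th open end. The link $e_i$ inherits the sign $J_i$ of the link $y_iz_i$. The signs on $G$ are then independent with the correct law.

Choose a minimizer $\sigma^*$ of $H+\lambda X$ on $G$. By a global flip, we may assume that at least half of its violated oriented links end at a spin $+1$. Let $\mathcal S$ be the event that every $e_i$ is violated by $\sigma^*$, that every $\sigma^*_{v_i}=+1$, and that all internal links of $Q_1$ have sign $-1$. Then
$$\mathbb P(\mathcal S)\ge p^{q-1}(\rho/2)^b-o(1).$$

For any spins,
$$\mathbf 1[J_i\sigma_{y_i}\sigma_{z_i}=-1]\ \ge\ \mathbf 1[J_i\sigma_{y_i}=-1]+\mathbf 1[\sigma_{z_i}=+1]-1,$$
with equality if $J_i\sigma_{y_i}=-1$. For a pinned configuration, the first term on the right is the cost of $e_i$ in $G$. On $\mathcal S$, summing over $i$ gives
$$H_{G'}(\sigma)\ge H_G(\sigma|_G)+H_Q(\sigma|_{Q_1})+\text{const}$$
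for all pinned $\sigma$, with equality when $\sigma|_G=\sigma^*$. The constant does not depend on $\sigma$. This replaces (5), and Step 3 shows that on $\mathcal S$ the center of $Q_1$ is free in every pinned minimizer.

Pinning, a switching, or a change of one sign alters the relevant minima by a bounded amount. Step 4 therefore applies, with (3) supplemented by the bounded differences inequality for the signs. Every nearly optimal configuration thus has linearly many free spins or free pairs. In a ground state, linearly many of them can be chosen disjoint and nonadjacent, and these can be flipped independently. ∎

## VI. Conclusion

In the admissible ranges, nearly optimal assignments on a random regular network enclose every finite tree with positive density, as if the network contained quenched surplus nodes. This proves the extensive entropy predicted in Ref. [4] and the entropic effects anticipated there at commensurate points. It also shows that the cascade observed in Refs. [2,3] is already dense inside the doublet regime. The same surgery shows that the $\pm J$ spin glass has extensive ground state entropy at every degree $C\ge3$.

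Several questions remain open. We have not shown that $N^{-1}\ln\Omega$ converges, or that it agrees with a cavity formula, and our constants are very small. We have not excluded jumps at irrational values of $u^2$, or shown that the jumps account for the whole variation of $f_s$. For larger $u$ without surplus nodes we expect adjacent sources to become unstable, so that a different argument would be needed.

The proof of Proposition 4 uses only that the interaction is additive over clusters and increases when nodes or links are added. It therefore applies to other repulsive models, such as the lattice glasses of Ref. [19], whenever hypothesis (H) can be verified for them.

## Appendix A: Adjacent sources cannot be avoided

We prove Lemma 5. Fix $\theta'>\theta$. Call an assignment of finite energy *stable* if its consumers induce a simple graph and all have marginal cost below $\theta'$.

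Suppose $E(U)\le E^*+\varepsilon N$. First make all endpoints of loops and multiple links sources. With high probability there are $o(N)$ of them. Then repeatedly make a consumer of marginal cost at least $\theta'$ a source. Each such step lowers the energy by at least $\theta'-\theta$. A stable assignment is therefore reached after at most $\varepsilon N/(\theta'-\theta)+o(N)$ changes in total. Each change creates at most $C$ links between sources. Since $\varepsilon$ may be taken small, it suffices to show that all stable assignments have linearly many such links.

The expected number of independent sets of density $f\le1/2$ is $\exp[N\Sigma_C(f)+O(\ln N)]$, where [20]
$$\Sigma_C(f)=-f\ln f+(C-1)(1-f)\ln(1-f)-\tfrac C2(1-2f)\ln(1-2f).$$
Deleting one end of each link inside a set leaves an independent set. So if $\Sigma_C(f)<0$, then with high probability
$$\text{every set of density }f'>f\text{ spans at least }(f'-f)N\text{ links.}\tag{A1}$$

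**Range (I), $C\ge4$.** Take $\theta'=u_2^2/2$. In a stable assignment each consumer has at most one consumer neighbor, so $(C-1)|U|\le C(N-|U|)$. The sources have density at least $(C-1)/(2C-1)\ge3/7>0.425$. Since $\Sigma_C(0.425)<0.682-0.175\,C<0$, estimate (A1) applies.

**Range (I), $C=3$.** Take the same $\theta'$. Consider assignments with $N_s$ sources, $N_1$ singlets, $N_2$ nodes in doublets and $k$ links between sources, so that $3N_s=3N_1+2N_2+2k$. Their expected number is
$$\frac{N!}{N_s!\,N_1!\,N_2!}\;3^{N_2}\;\frac{(N_2-1)!!\;(3N_s)!\;(2k-1)!!}{(2k)!\;(3N-1)!!}.$$
By Stirling's formula, the exponential rate is a continuous function of the densities on a compact set. It suffices to show that this rate is negative when $k=0$.

In that case write $N_2=3tN$ with $0\le t\le1/5$. The densities of sources and singlets are $f=(1-t)/2$ and $s=(1-5t)/2$, and the rate is
$$\Psi(t)=2f\ln f-s\ln s-\tfrac32t\ln t.$$
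This function is concave, since
$$\Psi''(t)=\frac1{1-t}-\frac{25}{2(1-5t)}-\frac3{2t}<0.$$
At $t=0.12$ one finds $\Psi<-0.018$ and $|\Psi'|<0.023$. The tangent line there gives $\Psi<-0.015$ on the whole interval.

**Range (II).** Take $\theta'=u^2$. The entries of $\Gamma$ are nonnegative and the consumers induce a simple graph, so
$$C\,\Gamma_{xx}=1+\sum_{y\in U,\ y\sim x}\Gamma_{xy}\le1+\mu_x.$$
By (2) and stability,
$$\frac{\mu_x^2}{1+\mu_x}\le\frac{2u^2}{C}\le\frac1{8\ln^2C}.$$
For large $C$ this gives $\mu_x\le0.4/\ln C$. The total flow leaving the sources equals $|U|$, and is at most $C(N-|U|)\max_x\mu_x$. The sources therefore have density at least $2.4\ln C/C$.

For $f=2\ln C/C$ and large $C$,
$$\Sigma_C(f)=f\,[\ln(e/f)-Cf/2+o(1)]<0.$$
Estimate (A1) completes the proof. ∎

## Appendix B: Loads at large installation cost

We complete the proof of Lemma 6. Put $R=u\sqrt C$, so that $\theta=R^2/(2C)$. Since $Cu_{C-1}^2=4-3/(C^2-C+1)$, it remains to treat large $C$ and
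$$1.9\le R\le C/16.$$

In a tree, deleting a consumer $x$ splits its cluster into branches. Let $a_i$ and $g_i$ be the potential and the diagonal entry of $\Gamma$ at the root of the $i$th branch, computed with $x$ deleted. Put $\ell(x)=1+\sum_ia_i$. The Schur complement formula gives
$$\Gamma_{xx}=\frac1{C-\sum_ig_i},\qquad\mu_x=\Gamma_{xx}\,\ell(x),\qquad\kappa_U(x)=\frac{\ell(x)^2}{2(C-\sum_ig_i)}.\tag{B1}$$
By induction every branch has $1/C\le g_i\le1/(C-1)$. Hence $C-\sum_ig_i$ lies between $C-2$ and $C$, and
$$\kappa_U(x)\le\theta\ \Rightarrow\ \ell(x)\le R,\qquad\quad\kappa_U(x)\ge\theta\ \Rightarrow\ \ell(x)\ge R\Big(1-\frac2C\Big)\ge R-\frac18.\tag{B2}$$

**Choice of the load.** Let $m=(R-\frac12)/C$, so that $1/C<m<1/16$. We construct a load in which every descendant subtree, taken by itself, has root potential at most $m$.

Start from a single node. Given such a tree $B'$ with root potential $a'$, let $B^{(i)}$ consist of a new root with $i$ copies of $B'$. If $B^{(C-1)}$ has root potential at most $m$, replace $B'$ by it. This raises the root potential by at least $(1-m)/C$, so it can happen only finitely often.

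When the process stops, let the load $B$ be $B^{(i)}$ with the largest $i$ for which the root potential $a$ is at most $m$. Then $i\le C-2$. Applying (B1) to $B^{(i+1)}$ and $B^{(i)}$ gives
$$m<\frac{1+(i+1)a'}{C-1}\le\frac{Ca+m}{C-1}.$$
Thus $m(1-2/C)<a\le m$. It follows that
$$1+a<R-\tfrac18,\qquad 1+(C-1)a>1+(C-3)m=R+\tfrac12-3m>R.$$
By (B2), $\kappa_1<\theta<\kappa_{C-1}$. This determines $j$, with $1\le j\le C-2$.

**Properties (i) and (ii).** We show that in every ground state $U$, all nodes of a load are consumers. Let the load $B$ hang on $x$, and put $U^+=U\cup B$. We claim that for each $y\in B$, the branch of $y$ in $U^+$ that points toward $x$ has root potential at most $R/(C-1)$.

For the root of $B$, this branch is empty or is the cluster of $x$ in $U\setminus B$. The claim then follows from (B1), because $\ell(x)\le R$ in the ground state $U$.

Suppose the claim holds at $y$. The subtree rooted at $y$ has root potential at most $m$. By (B1), the unit demand of $y$ and its descendant branches contribute at most $Cm=R-\frac12$ to $\ell(y)$. Therefore
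$$\ell(y)\le R-\frac12+\frac R{C-1}<R-\frac18.$$
By (B1) the claim holds at the children of $y$, and by (B2) we have $\kappa_{U^+}(y)<\theta$.

If some $y\in B$ were a source of $U$, monotonicity would give $\kappa_{U\cup y}(y)<\theta$, contradicting optimality. This proves (ii). Since $\kappa_{C-1}>\theta$, it also proves (i).

**Property (iii).** From $\kappa_{j+1}\ge\theta$ and (B2) we get
$$1+(j-1)a\ge R-\tfrac18-2m\ge R-\tfrac14.$$
The branch formed by the neighboring core consumer thus has root potential at least $(R-\frac14)/C\ge a+1/(4C)$. Its value of $g$ is smaller than that of a load by at most $1/[C(C-1)]$.

Compare with the expression (B1) for $\kappa_{i+1}$, in which $\ell=1+(i+1)a\le R+m\le C/8$. Replacing one load by this branch multiplies $\ell$ by at least $1+2/C^2$. It multiplies the denominator by at most $1+1/[C(C-1)(C-2)]$, which is smaller. The marginal cost is therefore at least $\kappa_{i+1}$, and further branches only increase it. ∎
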